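# Conditioning on Stochastic Processes via a Single Signature Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

The top level of a truncated time-augmented signature spans all lower levels. We determine what remains of this redundancy once the signature is made robust by a radial normalisation. For Brownian motion, and for every process whose law is quasi-invariant under a dense space of shifts, least-squares regression on level $n$ alone converges to the conditional expectation multiplied by the indicator of an explicit set of paths. For the Chevyrev–Oberhauser normalisations, this set consists of the paths that are not rescaled. On almost every other path, the prediction tends to zero exponentially fast. Hard clipping is the only radial normalisation under which one level recovers conditional expectations for all laws.

**Keywords:** conditional expectation, conditional distribution, robust signature, tensor normalisation, weighted polynomial approximation, renewal theorem, Remez inequality.

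## 1 Introduction

Regression on signatures turns conditioning on a stochastic process into linear least squares. Alaifari and Schell [1] showed that this requires no assumption on the law of the conditioning process $X$, provided that its time-augmented signature $S(X)$ is replaced by the robust signature $\Phi(X)$ of [11]. The latter multiplies level $m$ of $S(X)$ by $\lambda(X)^m$, with $\lambda(X)$ chosen so that $\Phi$ is bounded. For every square-integrable $Z$, regression on all levels of $\Phi(X)$ then yields $\mathbb E[Z\,|\,X]$.

Before normalisation there is no need to use all levels, because level $n$ spans every level below it. Normalisation breaks the identities responsible for this, which raises the following question.

$$\textit{What is the limit of regression on level } n \textit{ of the robust signature alone, as } n\to\infty\,? \tag{1}$$

We answer (1) for radial normalisations. These are defined by $\|\Phi\|=\psi(\|S\|)$ for a nondecreasing profile $\psi$ with finite supremum $R$, and they include the construction from [11] to which [1] refers. Let $\Pi_nZ$ be the least-squares approximation of $Z$ by linear functionals of level $n$ of $\Phi(X)$. For Brownian motion, and for every other quasi-invariant process, Theorem 4.6 states that

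$$\lim_{n\to\infty}\Pi_nZ=\mathbb 1_{\mathcal K}(X)\,\mathbb E[Z\,|\,X]\quad\text{in }L^2,\qquad\text{where}\quad \mathcal K=\{\lambda=1\}\cup\{\|\Phi\|=R\}. \tag{2}$$

The profiles of [11] are strictly increasing, so for them $\mathcal K=\{\lambda=1\}$. In the limit, the regression is then exact on the paths that the normalisation leaves untouched. It returns zero on the others, however slightly they have been rescaled, and this happens even for $Z=1$.

For the hard clip $\psi(\rho)=\min(\rho,R)$, every path belongs to $\mathcal K$, and we obtain

$$\lim_{n\to\infty}\Pi_nZ=\mathbb E[Z\,|\,X]\quad\text{in }L^2,\qquad\text{for every law of }X. \tag{3}$$

No other radial normalisation has this property (Corollary 4.7). The iterated limit that represents conditional distributions in [1] correspondingly becomes a single limit, with one level on each side (Corollary 5.1).

We end this overview with the closest earlier work. Density of robust signature functionals in $L^2$ was proved independently in [1] and [3], and finite-sample bounds for the robust kernel are given in [2]. These results use all levels. For unnormalised signatures, $L^p$-density under exponential moment conditions is proved in [9], and rates are studied in [15]. The redundancy of time-augmented signatures is analysed in [12] and [7], also without normalisation. Together, [7] and [9] show that one unnormalised level suffices for Brownian motion. By (2), the usual normalisations destroy this property, while by (3) hard clipping extends it to all laws.

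The finite-dimensional relatives of (1) are approximation by weighted polynomials $w^nP_n$, whose limits vanish off a contact set [20], and by homogeneous polynomials on surfaces [4, 17, 21]. From the latter subject we borrow the reduction of density to the approximation of one nonvanishing function. In finite dimensions, identifying the contact set requires solving an equilibrium problem. The explicit form of $\mathcal K$ in (2) is an infinite-dimensional effect, and it can fail for processes with finitely many degrees of freedom (Example 4.8).

The paper proceeds as follows. Section 2 explains the problem informally, and Section 3 fixes the setting. Section 4 contains the main argument: a renewal sequence handles $\mathcal K$ (Section 4.1), thin spikes and a high-dimensional polynomial inequality handle its complement (Section 4.2), and the two parts combine to give (2) and (3) (Section 4.3). Section 5 contains applications, and Section 6 lists open questions.

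## 2 Motivation: Why One Level Might Suffice

Let $\mathtt 0$ be the letter of the time coordinate, so that $\langle\mathtt 0,S\rangle=1$ for paths on $[0,1]$. For a word $w$ of length $|w|\le n$, the shuffle identity shows that

$$\langle w,S\rangle=\langle w,S\rangle\,\langle\mathtt 0,S\rangle^{\,n-|w|}$$

is a linear functional of level $n$. After normalisation, $\langle\mathtt 0,\Phi\rangle=\lambda$. The same product now equals $\lambda^{n-|w|}\langle w,\Phi\rangle$, which tends to zero wherever $\lambda<1$.

Question (1) therefore asks whether some other high-level functional can take the place of the powers of time. We construct one on the sphere $\{\|\Phi\|=R\}$. At a path with $\lambda<1$ and $\|\Phi\|<R$ there is an obstruction. Adding a thin spike can leave the low levels of $S$ almost unchanged while making $\|S\|$ very large. The normalisation then pushes $\|\Phi\|$ towards $R$, so $\lambda$ *increases*. A functional that is bounded on the spiked paths turns out to be exponentially small on the original path.

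## 3 The Robust Signature and Its Levels

### 3.1 Paths and Signatures

Fix $d\in\mathbb N$ and $p\ge1$. Let $\mathcal C$ be the separable Banach space of absolutely continuous paths $h:[0,1]\to\mathbb R^d$ with $h_0=0$, normed by $\|\dot h\|_{L^1}$. Let $G\Omega_p$ be the space of geometric $p$-rough paths over $\mathbb R^{1+d}$, that is, the $p$-variation closure of the lifts of absolutely continuous paths.

We identify $x\in\mathcal C$ with the lift of $(t,x_t)_{t\in[0,1]}$ and write $\mathcal X$ for the closure of $\mathcal C$ in $G\Omega_p$. A *process* is an $\mathcal X$-valued random variable. The case $p=1$ gives $\mathcal X=\mathcal C$, which is the setting of [1] with a fixed starting point. The case $2<p<3$ accommodates Brownian motion.

Let $V_m$ be the Euclidean space with the words of length $m$ over $\{\mathtt 0,\mathtt 1,\dots,\mathtt d\}$ as an orthonormal basis. The space $\prod_mV_m$ is an algebra under concatenation, with the empty word $\emptyset$ as its unit. We write $\pi_m$ for the projection onto $V_m$ and set, for $r>0$,

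$$\delta_r\boldsymbol t:=\sum_m r^m\pi_m\boldsymbol t,\qquad \|\boldsymbol t\|^2:=\sum_m\|\pi_m\boldsymbol t\|^2,\qquad |\boldsymbol t|_r:=\sum_m r^m\|\pi_m\boldsymbol t\|.$$

Each norm $|\cdot|_r$ is submultiplicative. Moreover,

$$\|\delta_r\boldsymbol t\|\le|\boldsymbol t|_r\quad(r>0),\qquad |\boldsymbol t|_r\le(1-r^2)^{-1/2}\|\boldsymbol t\|\quad(0<r<1). \tag{4}$$

The signature of $x$ over $[t,t']$ is denoted by $S_{t,t'}(x)$, and $S:=S_{0,1}$. We use the following published facts.

**Lemma 3.1.** *The space $G\Omega_p$ is Polish, and the following hold.*

*(i) ([18, Chapters 2–3]) Signatures satisfy Chen's identity and the shuffle identity. Each $x\in G\Omega_p$ admits a continuous superadditive function $\omega$, vanishing on the diagonal, such that*
$$\big\|\pi_m\big(S_{t,t'}(x)^{\pm1}\big)\big\|\le\frac{\omega(t,t')^{m/p}}{\Gamma(1+m/p)}\qquad(m\ge1).$$

*(ii) ([10, Corollary 5.5], [5]) The map $S$ is continuous on $G\Omega_p$ for each norm $|\cdot|_r$, and it is injective on $\mathcal X$.*

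*(iii) ([14, Section 9.4]) Adding $h\in\mathcal C$ to the last $d$ coordinates of a path extends to a jointly continuous map $G\Omega_p\times\mathcal C\to G\Omega_p$, written $(x,h)\mapsto x+h$.*

By density, translation preserves $\mathcal X$ and commutes with restriction and affine reparametrisation. For $h\in\mathcal C^J$ and $s\in\mathbb R^J$, write $s\cdot h:=\sum_js_jh_j$. Then for each $x\in\mathcal X$,

$$s\mapsto\pi_nS(x+s\cdot h)\quad\text{is a polynomial of total degree at most }n. \tag{5}$$

For $x\in\mathcal C$ this follows from multilinearity of iterated integrals, and the property is preserved under pointwise limits.

### 3.2 Radial Normalisations

For $x\in\mathcal X$, put $N_x(r):=\|\delta_rS(x)\|$. Since $\langle\mathtt 0,S(x)\rangle=1$, this function increases continuously and strictly from $1$ to $\infty$.

**Definition 3.2.** A *profile* is a bounded, continuous, nondecreasing function $\psi:(1,\infty)\to(1,\infty)$ with $\psi(\rho)\le\rho$. Set $R:=\sup\psi$, and define $\lambda(x)$ and $\lambda_R(x)$ by
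$$N_x(\lambda(x))=\psi(\|S(x)\|),\qquad N_x(\lambda_R(x))=R.$$
The *robust signature* is $\Phi(x):=\delta_{\lambda(x)}S(x)$. With $\lambda^*:=\min(1,\lambda_R)$, we have $0<\lambda\le\lambda^*$. The *contact set* is
$$\mathcal K:=\{\lambda=\lambda^*\}=\{\lambda=1\}\cup\{\|\Phi\|=R\}.$$

For every $r>0$,

$$\lambda(x)>r\iff N_x(r)<\psi(\|S(x)\|), \tag{6}$$

and the same holds with both inequalities reversed. Hence $\lambda$ is continuous. Likewise $\lambda_R$ is continuous, so $\mathcal K$ is closed.

**Remark 3.3.** The construction is that of [11, Section 3.2], where the function called $\psi$ is the square of ours. There it is taken to be injective, so that the normalisation is injective on general tensors. For time-augmented paths this is unnecessary: $\lambda=\langle\mathtt 0,\Phi\rangle$, so $\Phi$ determines $S$ for every profile. In particular, the *hard clip* $\psi(\rho)=\min(\rho,R)$ gives a bounded continuous injection on $\mathcal X$. Its scaling factor is $\lambda^*$. ◆

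Fix a profile, and define
$$\mathcal A_n:=\{\langle\ell,\Phi\rangle\mid\ell\in V_n\},\qquad \mathcal E:=\operatorname{span}\bigcup_{k\ge0}\mathcal A_{2k}.$$
These spaces consist of bounded continuous functions. We have $\lambda\in\mathcal A_1$, and the shuffle identity gives $\mathcal A_j\mathcal A_k\subseteq\mathcal A_{j+k}$.

**Lemma 3.4.** *Let $\mu$ be a Borel probability measure on $\mathcal X$, and let $W\ge0$ be bounded and Borel. Then $W\mathcal E$ is dense in the subspace of $L^2(\mu)$ of functions vanishing on $\{W=0\}$.*

*Proof.* This adapts the monotone class argument of [1]; see Appendix B.1. □

### 3.3 Quasi-Invariant Processes

**Definition 3.5.** A process $X$ is *quasi-invariant* if there is a dense linear subspace $\mathcal D\subseteq\mathcal C$ such that, for every $h\in\mathcal D$, the law of $X+h$ is absolutely continuous with respect to the law of $X$.

Examples are Brownian motion, Gaussian processes with full support in $\mathcal C$, and processes with a law equivalent to one of these (Remark A.1). No moment condition is involved.

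## 4 Computing Conditional Expectations from One Level

### 4.1 Approximation on the Contact Set

We use the renewal theorem of Erdős, Feller and Pollard [13]. If $(q_m)_{m\ge1}$ is a probability vector with $q_1>0$ and finite mean $\bar m$, then the sequence

$$u_0=1,\qquad u_n=\sum_{m=1}^nq_mu_{n-m} \tag{7}$$

converges to $1/\bar m$. On the sphere, the squared norms of the levels of $\Phi$ provide such a vector.

**Lemma 4.1.** *There are functions $E_n\in\mathcal A_{2n}$ with $0\le E_n\le2$ that converge pointwise to a function $E_\infty$ with $\{E_\infty>0\}=\mathcal K$. Moreover, $E_n^{1/(2n)}\to\lambda/\lambda^*$ pointwise.*

*Proof.* For $m\ge1$, set
$$q_m:=\frac{\|\pi_m\Phi\|^2}{R^2-1}\in\mathcal A_{2m},$$
and define $u_n$ by (7). Since $\sum_mq_m\le1$, induction gives $u_n\in\mathcal A_{2n}$ and $0\le u_n\le1$. Put $E_n:=\lambda^{2n}+u_n$.

At a fixed path, the numbers $\tilde q_m:=(\lambda_R/\lambda)^{2m}q_m$ sum to one by the definition of $\lambda_R$. The time coordinate gives $\tilde q_1>0$, and Lemma 3.1(i) gives $\bar m:=\sum_m m\tilde q_m<\infty$. Their renewal sequence is $\tilde u_n=(\lambda_R/\lambda)^{2n}u_n$. Therefore
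$$E_n=\lambda^{2n}+(\lambda/\lambda_R)^{2n}\,\tilde u_n,\qquad\text{with}\quad \tilde u_n\to1/\bar m>0.$$
Both assertions follow, with $E_\infty=\mathbb 1_{\{\lambda=1\}}+\bar m^{-1}\mathbb 1_{\{\lambda=\lambda_R\}}$. □

**Proposition 4.2.** *Let $\mu$ be any Borel probability measure on $\mathcal X$. If $f\in L^2(\mu)$ vanishes off $\mathcal K$, then $\operatorname{dist}_{L^2(\mu)}(f,\mathcal A_n)\to0$.*

*Proof.* Let $\iota\in\{0,1\}$, and let $G=\sum_{k\le K}G_k\in\mathcal E$ with $G_k\in\mathcal A_{2k}$. For $n\ge K$, the functions

$$\lambda^\iota\sum_{k\le K}G_kE_{n-k}\ \in\ \mathcal A_{2n+\iota} \tag{8}$$

are uniformly bounded and converge pointwise to $\lambda^\iota E_\infty G$. By dominated convergence,
$$\limsup_{n\to\infty}\operatorname{dist}(f,\mathcal A_{2n+\iota})\le\|f-\lambda^\iota E_\infty G\|_{L^2(\mu)}.$$
Lemma 3.4 with $W=\lambda^\iota E_\infty$ shows that the infimum of the right-hand side over $G$ is zero. □

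### 4.2 Decay off the Contact Set

We first construct spikes, at an arbitrary path, whose effect on the signature has a sharp threshold.

**Lemma 4.3 (Spikes).** *Let $x\in\mathcal X$, $J\in\mathbb N$, $\sigma>1$ and $0<b<1/\sigma$. Put $Q:=[0,\sigma]^J$. There is a sequence $(h^k)\subset\mathcal C^J$ such that, as $k\to\infty$:*

*(i) $|S(x+s\cdot h^k)-S(x)|_b\to0$ for every $s\in Q$;*

*(ii) $\|S(x+s\cdot h^k)\|\to\infty$ for every $s\in Q$ with distinct coordinates and $\max_js_j>1$.*

*Proof.* Throughout, $k$ is large, and constants do not depend on $k$.

*Step 1: Short time windows.* Let $\omega$ be as in Lemma 3.1(i), and divide $[0,1]$ into $k$ equal intervals. By superadditivity, $\omega$ is at most $2\omega(0,1)/k$ on at least half of them. Choose $J$ such intervals $I_1,\dots,I_J$ in increasing order, and let $\boldsymbol g_j$ be the signature of $x$ over $I_j$. Write
$$\boldsymbol g_j=\boldsymbol c_j+\boldsymbol t_j+\boldsymbol z_j,$$
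where $\boldsymbol c_j$ collects the words $\mathtt 1^i$ with $i\ge0$, $\boldsymbol t_j$ collects the other words of length at most $\lfloor p\rfloor$, and $\boldsymbol z_j$ collects the rest. Lemma 3.1(i) gives
$$|\boldsymbol g_j-\emptyset|_1=O(k^{-1/p}),\qquad |\boldsymbol z_j|_1=O\big(k^{-(\lfloor p\rfloor+1)/p}\big)=o(1/k).$$
Set $\kappa_j:=|\boldsymbol t_j|_1$. The coefficient of $\mathtt 0$ in $\boldsymbol t_j$ is $1/k$, so $\kappa_j\ge1/k$. Hence

$$\kappa_j\to0,\qquad |\boldsymbol z_j|_1=o(\kappa_j). \tag{9}$$

*Step 2: One idealised spike.* Put $H_j:=\frac12\log(1/\kappa_j)$ and, for $u\ge0$,
$$\gamma_j(u):=\exp(uH_j\mathtt 1)\,\boldsymbol g_j\,\exp(-uH_j\mathtt 1).$$
We claim that, for fixed $u$ and $0<r\le1$,

$$|\gamma_j(u)-\emptyset|_r\to0\ \text{ if }ru<1,\qquad\quad |\gamma_j(u)|_r\to\infty\ \text{ if }ru>1. \tag{10}$$

Since $\boldsymbol c_j$ commutes with $\mathtt 1$, submultiplicativity and (9) give
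$$|\gamma_j(u)-\emptyset|_r\le|\boldsymbol c_j-\emptyset|_1+2\kappa_je^{2ruH_j}=o(1)+2\kappa_j^{1-ru}.$$
This proves the first claim.

For the second, fix $1/u<r_1<r_2<r$. Let $\alpha,\beta\in[r_1,r_2]$, and let $v$ be a nonempty word of length at most $\lfloor p\rfloor$ that neither begins nor ends with $\mathtt 1$. Define
$$\chi_{\alpha,\beta,v}(\boldsymbol t):=\sum_{i,l\ge0}\alpha^i(-\beta)^l\langle\mathtt 1^iv\mathtt 1^l,\boldsymbol t\rangle,\qquad [\boldsymbol t]:=\sup_{\alpha,\beta,v}|\chi_{\alpha,\beta,v}(\boldsymbol t)|.$$
The sequence $(m+1)(r_2/r)^m$ is bounded, so $[\boldsymbol t]\le C|\boldsymbol t|_r$. Each $\chi=\chi_{\alpha,\beta,v}$ satisfies $\chi(\mathtt 1\boldsymbol t)=\alpha\chi(\boldsymbol t)$ and $\chi(\boldsymbol t\mathtt 1)=-\beta\chi(\boldsymbol t)$. Consequently,
$$\chi(\gamma_j(u))=e^{(\alpha+\beta)uH_j}\chi(\boldsymbol g_j).$$

Every word that is not a power of $\mathtt 1$ factors uniquely as $\mathtt 1^iv\mathtt 1^l$ with $v$ neither beginning nor ending with $\mathtt 1$. Also, a polynomial in $(\alpha,\beta)$ that vanishes on a square is zero. Thus $[\cdot]$ is a norm on the fixed finite-dimensional space spanned by the words admitted in $\boldsymbol t_j$, and $[\boldsymbol t_j]\ge c\kappa_j$ for some $c>0$. Since $[\boldsymbol c_j]=0$, (9) gives $[\boldsymbol g_j]\ge c\kappa_j/2$ for large $k$. Hence
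$$C|\gamma_j(u)|_r\ge e^{2r_1uH_j}[\boldsymbol g_j]\ge\tfrac c2\,\kappa_j^{1-r_1u}\to\infty,$$
which proves (10).

*Step 3: Several spikes.* By Chen's identity, $S(x)=G_0\boldsymbol g_1G_1\cdots\boldsymbol g_JG_J$, where the $G_i$ are the signatures over the complementary intervals. The $G_i$ and their inverses are bounded in $|\cdot|_1$. Set
$$\Gamma(s):=G_0\,\gamma_1(s_1)\,G_1\cdots\gamma_J(s_J)\,G_J.$$
For $s\in Q$ we have $bs_j<1$, so both $\gamma_j(s_j)$ and $\boldsymbol g_j$ tend to $\emptyset$ in $|\cdot|_b$. Thus $|\Gamma(s)-S(x)|_b\to0$.

Now let $s$ be as in (ii), with largest coordinate $s_j$. Choose $r<1$ such that $rs_j>1$ and $rs_i<1$ for all $i\ne j$. By (10) and the Neumann series, every factor of $\Gamma(s)$ other than $\gamma_j(s_j)$ has an inverse that stays bounded in $|\cdot|_r$. Using (4),
$$|\gamma_j(s_j)|_r\le C'|\Gamma(s)|_r\le C''\|\Gamma(s)\|.$$
So $\|\Gamma(s)\|\to\infty$ by (10).

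*Step 4: Realisation by paths.* Fix $k$, and let $0<\tau<1/(2k)$. Let $h_j\in\mathcal C$ have only its first coordinate nonzero. This coordinate vanishes outside $I_j$, rises linearly to $H_j$ over the first $\tau$ units of $I_j$, stays constant, and falls linearly to zero over the last $\tau$ units.

Reparametrise either ramp interval affinely to $[0,1]$. As $\tau\to0$, the restriction of $x$ tends to the constant path in $G\Omega_p$, because $\omega$ is continuous. The added ramp is a line that does not depend on $\tau$. By Lemma 3.1(ii) and (iii), the signature of $x+s\cdot h$ over the ramp tends to $\exp(\pm s_jH_j\mathtt 1)$ in $|\cdot|_1$, uniformly for $s$ in the compact set $Q$. Between ramps, the translation does not change signatures. Thus $S(x+s\cdot h)\to\Gamma(s)$ in $|\cdot|_1$, uniformly on $Q$. Choose $\tau$ so that the error is at most $1/k$, and call the resulting tuple $h^k$. Step 3 now gives (i) and (ii). □

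We next need to transfer a bound from the spiked paths back to $s=0$. A polynomial of degree $n$ that is bounded on $[1,\sigma]$ can be exponentially large at $0$, so one spike is not enough. With many spikes, the exponential rate becomes arbitrarily small. The proof uses the ideas behind Leja's polynomial lemma and Siciak's product formula (see [16]).

**Lemma 4.4 (Hollow Cube).** *Let $\sigma>1$, $L>1$ and $\varepsilon>0$. There are $J,n_0\in\mathbb N$ and $\eta>0$ with the following property. Let $n\ge n_0$, and let $P$ be a real polynomial on $\mathbb R^J$ of total degree at most $n$. Suppose that, for all $s\in Q:=[0,\sigma]^J$ outside a set of Lebesgue measure at most $\eta$,*

$$|P(s)|\le L^n,\qquad\text{and}\qquad|P(s)|\le1\ \text{ if }\max_js_j\ge1. \tag{11}$$

*Then $|P(0)|\le e^{\varepsilon n}$.*

*Proof.* Let $D\subset\mathbb C$ be the open Bernstein ellipse with foci $0,\sigma$ and parameter $e^{\varepsilon/4}$. On $\overline D$, the Chebyshev polynomial of degree $i$ for the interval $[0,\sigma]$ is bounded by $e^{\varepsilon i/4}$. Let $\theta\in(0,1)$ be the harmonic measure of $[1,\sigma]$ at $0$ in the domain $D\setminus[1,\sigma]$. Choose $J$ so that
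$$(1-\theta)^J\log L\le\varepsilon/4.$$

The Brudnyi–Ganzburg inequality [8] states that, for a convex body $Q'\subset\mathbb R^J$ and a subset $U\subseteq Q'$ of positive measure,
$$\sup_{Q'}|P|\le T_n\Big(\frac{1+\vartheta}{1-\vartheta}\Big)\sup_U|P|,\qquad\vartheta:=\Big(1-\frac{|U|}{|Q'|}\Big)^{1/J}.$$
Here $T_n$ is the usual Chebyshev polynomial, and the factor is at most $\big((1+\sqrt\vartheta)/(1-\sqrt\vartheta)\big)^n$. Apply this to $Q$ and to each box $Q_j:=\{s\in Q\mid s_j\ge1\}$. For sufficiently small $\eta$, independent of $n$, we obtain
$$\sup_Q|P|\le e^{\varepsilon n/4}L^n,\qquad\sup_{Q_j}|P|\le e^{\varepsilon n/4}.$$

Expand $P$ in products of the Chebyshev polynomials for $[0,\sigma]$. There are at most $(n+1)^J$ terms. Each has *total* degree at most $n$ and a coefficient bounded by $2^J\sup_Q|P|$. With $C_n:=(2n+2)^Je^{\varepsilon n/2}$, this gives $|P|\le C_nL^n$ on $\overline D^J$. The same expansion in the other $J-1$ variables gives $|P(z)|\le C_n$ whenever $z\in\overline D^J$ has a coordinate in $[1,\sigma]$.

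For $0\le j\le J$, let
$$m_j:=C_n^{-1}\max\big\{|P(z_1,\dots,z_j,0,\dots,0)|\ \big|\ z_1,\dots,z_j\in\overline D\big\}.$$
For $j<J$ and fixed $z_1,\dots,z_j\in\overline D$, the polynomial $z\mapsto C_n^{-1}P(z_1,\dots,z_j,z,0,\dots,0)$ is bounded by $1$ on $[1,\sigma]$ and by $m_{j+1}$ on $\partial D$. The logarithm of its modulus is subharmonic, so its modulus at $0$ is at most $m_{j+1}^{1-\theta}$ (the two-constants theorem [19, Section 4.3]). Hence $m_j\le m_{j+1}^{1-\theta}$. As $m_J\le L^n$, we conclude that
$$|P(0)|=C_nm_0\le C_nL^{n(1-\theta)^J}\le(2n+2)^Je^{3\varepsilon n/4}.$$
This is at most $e^{\varepsilon n}$ for all large $n$. □

Together, the two lemmas show that almost sure bounds on single-level functionals improve themselves.

**Proposition 4.5.** *Let $X$ be quasi-invariant, and let $F_n\in\mathcal A_n$ satisfy $\limsup_n|F_n(X)|^{1/n}\le1$ almost surely. Then*

$$\limsup_{n\to\infty}|F_n(X)|^{1/n}\le\frac{\lambda(X)}{\lambda^*(X)}\qquad\text{almost surely.} \tag{12}$$

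*Equality holds for a uniformly bounded sequence, so the bound is optimal.*

*Proof.* By Lemma 4.1, equality holds for $F_{2n}=E_n$ and $F_{2n+1}=\lambda E_n$. For the inequality, write $F_n=\lambda^n\langle\ell_n,S\rangle$ with $\ell_n\in V_n$, and put
$$\varrho(x):=\limsup_{n\to\infty}|\langle\ell_n,S(x)\rangle|^{1/n}.$$
The Borel set $\mathcal N:=\{\varrho>1/\lambda\}$ is null for the law $\mu$ of $X$. We must show that $\varrho\le1/\lambda^*$ holds $\mu$-almost everywhere.

Choose a countable set $\mathcal D_0\subseteq\mathcal D$ that is dense in $\mathcal C$. By quasi-invariance and Fubini's theorem, $\mu$-almost every $x$ lies outside $\mathcal N$ and satisfies

$$x+s\cdot h\notin\mathcal N\ \text{ for Lebesgue-almost every }s\in\mathbb R^J,\qquad\text{for all }J\in\mathbb N,\ h\in\mathcal D_0^J. \tag{13}$$

Fix such an $x$. If $x\in\mathcal K$, there is nothing to prove. Otherwise choose
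$$0<a<\lambda(x)<b<\lambda^*(x),\qquad1<\sigma<1/b,\qquad\varepsilon>0,$$
and take $J,\eta,Q$ from Lemma 4.4 with $L=b/a$. For $h\in\mathcal C^J$, let $U(h)$ be the set of $s\in Q$ at which the following condition fails:

$$\lambda(x+s\cdot h)>a,\qquad\text{and}\qquad\lambda(x+s\cdot h)>b\ \text{ if }\max_js_j\ge1. \tag{14}$$

Let $(h^k)$ be given by Lemma 4.3. Fix $s\in Q$, and write $y_k:=x+s\cdot h^k$. By part (i) of that lemma, each level of $S(y_k)$ converges to the corresponding level of $S(x)$. Hence $\liminf_k\|S(y_k)\|\ge\|S(x)\|$. Using (4) and (6),
$$\lim_kN_{y_k}(a)=N_x(a)<\psi(\|S(x)\|)\le\liminf_k\psi(\|S(y_k)\|).$$
So $\lambda(y_k)>a$ eventually. For almost every $s$ with $\max_js_j\ge1$, part (ii) applies as well. Since $b<\lambda_R(x)$, it gives
$$\lim_kN_{y_k}(b)=N_x(b)<R=\lim_k\psi(\|S(y_k)\|),$$
so $\lambda(y_k)>b$ eventually. By dominated convergence, $|U(h^k)|\to0$.

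Fix $k$ with $|U(h^k)|<\eta$. For each $s$, condition (14) is open in $h$. Approximating $h^k$ by tuples in $\mathcal D_0^J$ and applying Fatou's lemma to the complements of the sets $U(h)$, we find $h\in\mathcal D_0^J$ with $|U(h)|<\eta$.

By (5), $P_n(s):=b^n\langle\ell_n,S(x+s\cdot h)\rangle$ is a polynomial of total degree at most $n$. By (13), for almost every $s\in Q\setminus U(h)$,
$$\limsup_{n\to\infty}|P_n(s)|^{1/n}\le\frac{b}{\lambda(x+s\cdot h)}.$$
By (14), the right-hand side is strictly less than $L$, and it is strictly less than $1$ if $\max_js_j\ge1$. Thus $P_n$ eventually satisfies (11) at almost every such $s$. By Fatou's lemma again, the set on which $P_n$ violates (11) has measure less than $\eta$ for all large $n$. Lemma 4.4 gives $b\,\varrho(x)\le e^\varepsilon$. Finally, let $\varepsilon\downarrow0$ and $b\uparrow\lambda^*(x)$. □

### 4.3 The Limit of Single-Level Regression

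For a process $X$, let $\Pi_n=\Pi_n^X$ be the orthogonal projection of $L^2(\mathbb P)$ onto $\{F(X)\mid F\in\mathcal A_n\}$. Thus $\Pi_nZ=\langle\ell,\Phi(X)\rangle$ for any solution $\ell$ of the finite-dimensional problem
$$\min_{\ell\in V_n}\ \mathbb E\big|Z-\langle\ell,\Phi(X)\rangle\big|^2.$$
Random vectors $Z$ can be treated coordinatewise.

**Theorem 4.6.** *Suppose that $X$ is quasi-invariant, or that $X\in\mathcal K$ almost surely. Then, for every $Z\in L^2(\mathbb P)$,*
$$\lim_{n\to\infty}\Pi_nZ=\mathbb 1_{\mathcal K}(X)\,\mathbb E[Z\,|\,X]\quad\text{in }L^2(\mathbb P),$$
*and*
$$\limsup_{n\to\infty}|\Pi_nZ|^{1/n}\le\frac{\lambda(X)}{\lambda^*(X)}\quad\text{almost surely.}$$
*In particular, $\Pi_nZ$ tends to zero exponentially fast almost surely on $\{X\notin\mathcal K\}$.*

*Proof.* Since $\|\Pi_nZ\|_{L^2}\le\|Z\|_{L^2}$, Chebyshev's inequality and the Borel–Cantelli lemma give $|\Pi_nZ|\le n$ eventually, almost surely. This proves the second assertion directly if $X\in\mathcal K$ almost surely, and by Proposition 4.5 if $X$ is quasi-invariant.

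Write $\mathbb E[Z\,|\,X]=Z_1+Z_2$ with $Z_1:=\mathbb 1_{\mathcal K}(X)\mathbb E[Z\,|\,X]$. Then $\Pi_nZ=\Pi_nZ_1+\Pi_nZ_2$, and $\Pi_nZ_1\to Z_1$ by Proposition 4.2.

Apply the second assertion to $Z_2$. The sequence $\mathbb 1_{\mathcal K^c}(X)\,\Pi_nZ_2$ is bounded in $L^2$ and tends to zero almost surely, so it tends to zero weakly. Since $Z_2$ vanishes on $\{X\in\mathcal K\}$,
$$\|\Pi_nZ_2\|_{L^2}^2=\mathbb E[Z_2\,\Pi_nZ_2]=\mathbb E\big[Z_2\,\mathbb 1_{\mathcal K^c}(X)\,\Pi_nZ_2\big]\longrightarrow0.\qquad\square$$

Let $\rho_0:=(\sum_m m!^{-2})^{1/2}$. The words $\mathtt 0^m$ give $\|S\|\ge\rho_0$, and straight lines attain every value in $[\rho_0,\infty)$. Only this part of the profile affects $\Phi$.

**Corollary 4.7.** *The following are equivalent.*

*(a) $\Pi_nZ\to\mathbb E[Z\,|\,X]$ in $L^2$ for every process $X$ and every $Z\in L^2$.*

*(b) $\Pi_n1\to1$ in $L^2$ for some quasi-invariant process with full support in $\mathcal X$.*

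*(c) $\psi(\rho)=\min(\rho,R)$ for all $\rho\ge\rho_0$.*

*Proof.* Condition (c) says exactly that $\mathcal K=\mathcal X$, so it implies (a) by Theorem 4.6. Quasi-invariant processes with full support exist by Remark A.1, so (a) implies (b). Under (b), Theorem 4.6 shows that the closed set $\mathcal K$ has full probability. It therefore equals $\mathcal X$. □

**Example 4.8.** Let $d=1$ and $\phi(y):=(\sum_my^{2m}/m!^2)^{1/2}$. Define a profile by
$$\psi(\phi(y)):=\phi\big(y/\sqrt{1+y^2}\big),\qquad y>0.$$
It is strictly increasing and satisfies $\psi(\rho)<\rho$, so $\mathcal K$ is empty.

For the line $x_t=tg$, we have $N_x(r)=\phi(r\sqrt{1+g^2})$ and hence $\lambda(x)=(2+g^2)^{-1/2}$. On all lines, therefore,
$$2\langle\mathtt 0,\Phi\rangle^2+\langle\mathtt 1,\Phi\rangle^2=1.$$
If $X_t=tG$ for a real random variable $G$, it follows that $\mathcal A_n\subseteq\mathcal A_{n+2}$ modulo null functions. Lemma 3.4, applied with $W=1$ and $W=\lambda$, then gives $\Pi_nZ\to\mathbb E[Z\,|\,X]$.

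Now let $X_t=tG+\varepsilon B_t$, with $B$ an independent Brownian motion. For every $\varepsilon>0$ and every $Z\in L^2$, Theorem 4.6 gives $\Pi_nZ\to0$. ◆

## 5 Consequences for Distributions and Estimators

### 5.1 Conditional Distributions

Let $Y$ be a second process, with its own path space $\mathcal Y$, robust signature $\Phi'$ and contact set $\mathcal K'$. For a Borel set $A\subseteq\mathcal Y$, let the level-$n$ vector $\ell_{A,n}$ and the matrix $M_n$ minimise, respectively,
$$\mathbb E\big|\mathbb 1_A(Y)-\langle\ell,\pi_n\Phi'(Y)\rangle\big|^2\qquad\text{and}\qquad\mathbb E\big\|\pi_n\Phi'(Y)-M\,\pi_n\Phi(X)\big\|^2.$$
The following is the single-level counterpart of [1, Proposition 5.1].

**Corollary 5.1.** *If $X$ and $Y$ each satisfy one of the hypotheses of Theorem 4.6, then*
$$\lim_{n\to\infty}\big\langle\ell_{A,n},M_n\pi_n\Phi(X)\big\rangle=\mathbb 1_{\mathcal K}(X)\,\mathbb P(Y\in A\cap\mathcal K'\,|\,X)\quad\text{in }L^2.$$
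*If both profiles are hard clips, the limit is $\mathbb P(Y\in A\,|\,X)$ for every joint law.*

*Proof.* By linearity, the expression under the limit equals $\Pi_n^X\Pi_n^Y\mathbb 1_A(Y)$. Theorem 4.6 gives $\Pi_n^Y\mathbb 1_A(Y)\to\mathbb 1_{A\cap\mathcal K'}(Y)$. Since each $\Pi_n^X$ is a contraction, a second application of the theorem finishes the proof. □

### 5.2 Other Fitting Procedures

The failure off $\mathcal K$ cannot be repaired by changing the loss or adding a penalty.

**Corollary 5.2.** *Let $X$ be quasi-invariant, and let $f:\mathcal X\to\mathbb R$ be Borel. There are $F_n\in\mathcal A_n$ with $F_n(X)\to f(X)$ in probability if and only if $f(X)=0$ almost surely on $\{X\notin\mathcal K\}$.*

*Proof.* For sufficiency, apply Proposition 4.2 to the bounded truncations of $f\mathbb 1_{\mathcal K}$. The distance from $f$ to $\mathcal A_n$ then tends to zero in any metric for convergence in probability. For necessity, choose an almost surely convergent subsequence, replace all other $F_n$ by zero, and apply Proposition 4.5. □

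### 5.3 Normalising after Truncation

In computations, the scaling factor can be obtained from the truncated signature $S_{\le n}:=\sum_{m\le n}\pi_mS$. For $n\ge1$, define $\lambda_n$ by $\|\delta_{\lambda_n}S_{\le n}\|=\psi(\|S_{\le n}\|)$.

**Proposition 5.3.** *If $\psi$ is Lipschitz, then Theorem 4.6 remains true, with the same $\mathcal K$ and the same bound $\lambda/\lambda^*$, when $\mathcal A_n$ is replaced by $\{\lambda_n^n\langle\ell,S\rangle\mid\ell\in V_n\}$.*

*Proof.* See Appendix B.2. □

## 6 Outlook

Three questions remain open. First, we have no rate of convergence on $\mathcal K$. Second, for Brownian motion and a strictly increasing profile, all levels up to $n$ suffice while level $n$ alone does not, and we do not know how many top levels are needed. Third, the definition of a feature normalisation in [1] also allows non-radial scaling factors, and we have not classified those for which one level suffices.

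## Appendix A Examples of Quasi-Invariant Processes

**Remark A.1.**

(i) Let $2<p<3$. The dyadic piecewise linear interpolations of a Brownian motion $B$ converge almost surely in $\mathcal X$ to the Stratonovich lift of $(t,B_t)$; see [14, Section 9.4 and Chapter 13]. If $\dot h\in L^2$, the interpolations of $h$ converge to $h$ in $\mathcal C$. By Lemma 3.1(iii), the lift of $B+h$ is therefore the translate of the lift of $B$ by $h$. The Cameron–Martin theorem gives quasi-invariance. The same applies to $\varepsilon B$ for $\varepsilon>0$.

(ii) A Gaussian measure with full support in $\mathcal C$ has a dense Cameron–Martin space and is quasi-invariant under it [6, Theorems 2.4.5 and 3.6.1]. Since $\mathcal C$ embeds continuously and densely in $\mathcal X$, such a measure also has full support in $\mathcal X$, for every $p$.

(iii) Quasi-invariance is preserved by passing to an equivalent law. It is also preserved by adding an independent $\mathcal C$-valued random variable $U$, because $(X+U)+h=(X+h)+U$. ◆

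## Appendix B Deferred Proofs

### B.1 Proof of Lemma 3.4

The space $\mathcal E$ is an algebra of bounded continuous functions containing the constants. It contains $\lambda^2$, the functions $\langle w,\Phi\rangle$ for $|w|$ even, and the functions $\lambda\langle w,\Phi\rangle$ for $|w|$ odd. This countable family determines $S$, so it separates the points of the Polish space $\mathcal X$. By the Lusin–Souslin theorem, it generates the Borel $\sigma$-algebra.

If $f\in L^2(\mu)$ is orthogonal to $W\mathcal E$, then the finite signed measure $fW\mu$ annihilates $\mathcal E$. By the functional monotone class theorem, it annihilates every bounded Borel function. Hence $f=0$ almost everywhere on $\{W>0\}$. □

### B.2 Proof of Proposition 5.3

Fix $x\in\mathcal X$, and put $\tau_n:=\|S(x)-S_{\le n}(x)\|$. By Lemma 3.1(i), $n\tau_n\to0$. Since $\lambda_n\le1$,
$$|N_x(\lambda_n(x))-N_x(\lambda(x))|\le(1+\operatorname{Lip}\psi)\,\tau_n.$$
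The function $N_x$ is strictly increasing and smooth, with positive derivative at $\lambda(x)$. Thus $\lambda_n(x)-\lambda(x)=O(\tau_n)$, and

$$(\lambda_n/\lambda)^n\to1\quad\text{pointwise on }\mathcal X. \tag{15}$$

The new regression space is $(\lambda_n/\lambda)^n\mathcal A_n$. By (15), Proposition 4.5 carries over to it.

For Proposition 4.2, put $N=2n+\iota$ and multiply the function (8) by $(\lambda_N/\lambda)^N$. By (15), its pointwise limit is unchanged. By homogeneity, the product is given by the same formula with $\Phi$ and $\lambda$ replaced by $\delta_{\lambda_N}S_{\le N}$ and $\lambda_N$, since only levels up to $N$ occur in that formula. We have $\|\delta_{\lambda_N}S_{\le N}\|\le R$ and $\lambda_N\le1$, so the induction in Lemma 4.1 again gives a uniform bound. Proposition 4.2 therefore carries over too, and the proof of Theorem 4.6 applies unchanged. □
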